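# Noise Filtering Capacity of Linear Routers in Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture of Experts (MoE) filters feature noise when an oracle sends each input to the correct block of features. Practical MoEs use linear top-$K$ routers instead. We determine how much of the filtering survives. For $k$ centered isotropic Gaussian blocks with signal-to-noise ratio $s$, the best network with $L$ layers and $M$ experts of width $h$ per layer recovers a fraction $\min\{1,N_{\rm eff}/k\}$ of the oracle's gain, up to logarithmic factors, where
$$N_{\rm eff}=L\big(Kh+K^{1/(1+s)}M^{s/(1+s)}\big).$$
The upper bound allows arbitrary nonlinear experts and unbounded weights. In particular, a linear top-1 router needs $k^{1+1/s+o(1)}$ narrow experts to do what the oracle does with $k$. For general block spectra, we obtain a sharp threshold given by reverse water-filling.

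## 1 Introduction

Sparse MoEs evaluate only a few of their experts on each input (Shazeer et al., 2017; Jiang et al., 2024). Sun, Nittala and Burkholz (2026) proposed that this sparsity also filters noise. In their model, the signal occupies one of $k$ feature blocks, while noise corrupts all of them. A dense linear estimator collects noise from every block. An expert collects it from one, and so has lower risk with the same total number of parameters.

This comparison assumes perfect routing, which Sun et al. justify with a quadratic discriminant. Standard MoEs rank their experts by *linear* scores, as does the logistic-regression router in their probing experiments. The distinction matters because all blocks have mean zero. They differ only in variance, which a linear router can detect through the largest of many scores. We therefore ask:

> How much feature noise can an MoE filter with linear routers, and can depth, wider experts or more active experts replace the oracle?

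We answer this question with matching bounds. Put $\theta=s/(1+s)$. A linear choice among $G$ alternatives can search about $G^\theta$ blocks, and a neuron can search about one. These capacities *add* over the forward pass, even though later layers adapt to earlier ones and the number of routing patterns multiplies.

The reason is convexity. Given everything the network has observed, its input is known to lie in a convex set, so the likelihood of the signal is log-concave. This limits what the next routing decision can reveal, whatever the earlier decisions were.

**Contributions.**

- We bound the variance explained by any residual MoE with linear top-$K$ routers. The bound allows arbitrary block probabilities and covariances, and does not depend on the dimension or the weights (Theorem 4.1).
- For isotropic blocks, we match the bound up to logarithmic factors, simultaneously in depth, expert width, and active and total expert counts (Theorem 4.3).
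- For a general spectrum shared by the blocks, we locate the transition from no gain to the full oracle gain (Theorem 4.6).

## 2 Related Work

**Theory of routing.** We use the data model and benchmark risks of Sun et al. (2026), the closest earlier work. They also analyze a prescribed routing error, but do not optimize over a class of routers. Chen et al. (2022) show that a linear router can learn clusters that carry cluster-center signals, which our blocks lack. Wang and E (2025) handle nonlinear partitions by placing an additional layer before a linear gate. Our bound quantifies what such layers must cost under feature noise. Akbarian et al. (2024) derive estimation rates for quadratic gates.

**Expressivity and effective size.** Boix-Adserà and Rigollet (2025) and Boix-Adserà (2025) prove MoE lower bounds in terms of the number of routing configurations and the active width. These two quantities cannot determine our answer, since a quadratic router solves our task with $k$ configurations and one active neuron. Clark et al. (2022) fit dense-equivalent sizes of routed language models, and Krajewski et al. (2024) measure the benefit of fine-grained experts. We derive such a size for a specific task.

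**Adaptive sensing.** Limits on locating sparse signals by adaptive linear measurements are known both with fresh measurement noise (Arias-Castro et al., 2013) and with noise in the measured vector (Price and Woodruff, 2013). Our setting adds the argmax of many linear scores, which is polynomially stronger than one measurement.

**Techniques.** Our constructions follow the filter-then-verify idea of locality-sensitive filtering (Becker et al., 2016; Andoni et al., 2017) and the random coding argument for Gaussian rate distortion (Cover and Thomas, 2006, Chapter 10). The upper bound uses Prékopa's (1973) theorem. Its treatment of real-valued observations is in the spirit of the information bounds for log-concave densities of Bobkov and Madiman (2011).

## 3 Problem Setting

**Notations.** The coordinates of $\mathbb R^d$ are split into $k$ blocks, and $\Pi_i$ projects onto block $i$. We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Logarithms are natural. Constants $c,C>0$ depend only on $s$ and may change between occurrences.

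### 3.1 Block model with feature noise

A latent index $z$ equals $i$ with probability $p_i$. Given $z=i$, the signal is $x\sim\mathcal N(0,\Sigma_i)$, where $0\preceq\Sigma_i\preceq s\sigma^2\Pi_i$ for a fixed $s>0$. The target and the observation are
$$y=\langle\beta^\star,x\rangle,\qquad \bar x=x+e,\qquad e\sim\mathcal N(0,\sigma^2I),$$
with $e$ independent of $(z,x)$. The risk is $\mathcal R(f)=\mathbb E(f(\bar x)-y)^2$. We set
$$\theta=\frac{s}{1+s},\qquad p=\max_ip_i,\qquad V=\max_i\beta^{\star\top}\Sigma_i\beta^\star .$$

The optimal expert for block $i$ is
$$f_i^\star(\bar x)=\beta^{\star\top}\Sigma_i(\Sigma_i+\sigma^2I)^{-1}\bar x.$$
The oracle predicts $f_z^\star=\mathbb E[y\mid z,\bar x]$. Its risk is the $\mathcal R_{\rm Sparse}$ of Sun et al., and
$$\mathcal R(f)=\mathcal R_{\rm Sparse}+\mathbb E(f-f_z^\star)^2. \tag{1}$$
The best dense linear estimator has risk $\mathcal R_{\rm Dense}\le\mathbb Ey^2$. We measure a predictor by the fraction of the oracle's gain that it recovers:
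$$\Gamma(f)=\frac{\mathbb Ey^2-\mathcal R(f)}{\mathbb Ey^2-\mathcal R_{\rm Sparse}}\le1 .$$

### 3.2 Networks with linear routers

For $1\le K\le M$, the class $\mathcal F(L,M,K,h)$ consists of the following networks. The initial state is $\xi_0=(\bar x,0)$, padded with any number of zeros. Each of $L$ layers has at most $M$ experts $F_a$, and each expert has a score that is affine in the current state. The layer selects the $K$ highest scores, or all of them if there are fewer, breaking ties by index. It then computes
$$\xi_l=\xi_{l-1}+\sum_{a\text{ selected}}\gamma_aF_a(\xi_{l-1}),$$
where $\gamma$ is the softmax of the selected scores.

Each expert is an **arbitrary measurable function of $h$ affine forms** of the state. We call these forms neurons. The output is also a measurable function of $h$ affine forms of $\xi_L$. Thus experts may be linear maps, ReLU networks, gated networks, or deep networks with first-layer width $h$. The case $K=M$ is a dense nonlinear network.

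## 4 Linear Routers Filter Noise at a Polynomial Price

Define
$$N_{\rm eff}=L\big(Kh+K^{1-\theta}M^\theta\big).$$
Appendix A contains the proofs.

### 4.1 Generalization

**Theorem 4.1.** *In the model of Section 3.1, every $f\in\mathcal F(L,M,K,h)$ satisfies*
$$\mathcal R(f)\ \ge\ \mathbb Ey^2-C\,V\,p\,N_{\rm eff}\log^2(e/p).$$

Depth enters only linearly, although the network can have $\binom MK^L$ routing patterns. Proposition A.7 gives a more general form that also covers shared experts and tree-structured routers.

### 4.2 Effective size

The bound is attained in the most symmetric version of the model.

**Assumption 4.2.** All blocks have probability $1/k$, dimension $m\ge\log^3k$ and covariance $\Sigma_i=s\sigma^2\Pi_i$. The norms $|\Pi_i\beta^\star|$ are equal and nonzero.

In this case the oracle's gain is $\theta V$, and the dense linear estimator has $\Gamma=(1+s)/(k+s)$.

**Theorem 4.3.** *Under Assumption 4.2, if $k\ge C$ and $h\ge C\log k$, then*
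$$c\min\Big\{1,\frac{N_{\rm eff}}{k\log^2k}\Big\}\ \le\ \sup_{f\in\mathcal F(L,M,K,h)}\Gamma(f)\ \le\ \min\Big\{1,\frac{C N_{\rm eff}\log^2k}{k}\Big\}.$$
*If $N_{\rm eff}\ge Ck\log^2k$, the supremum tends to $1$ as $k\to\infty$.*

**Remark 4.4.** For a dense network, $N_{\rm eff}$ is within a factor two of the number of expert neurons. It is therefore the dense-equivalent size of an MoE on this task, up to logarithmic factors. With $N_{\rm act}=LKh$ and $N_{\rm tot}=LMh$,
$$N_{\rm eff}=N_{\rm act}+\frac1h\,N_{\rm act}^{1-\theta}N_{\rm tot}^{\theta}.$$
For experts of polylogarithmic width, this is a weighted geometric mean up to logarithmic factors. Its weight $\theta$ is exactly the shrinkage factor of the oracle's expert. The total size has more weight when noise is weak, and the active size has more weight when noise is strong. At $s=1$ we obtain the folklore rule $\sqrt{N_{\rm act}N_{\rm tot}}$. At fixed active and total size, wider experts reduce the contribution of routing in proportion to $h$.

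### 4.3 The cost of replacing the oracle

**Corollary 4.5.** *Under Assumption 4.2, let $L=K=1$, fix $\varepsilon>0$, and let $k\to\infty$.*

1. *If $M\le k^{1+1/s-\varepsilon}$ and $h\le k^{1-\varepsilon}$, then $\sup_f\Gamma(f)\to0$.*
2. *With $M=\lceil(2k\log^2k)^{1+1/s}\rceil$, there are networks with $\Gamma(f)\to1$ in which every expert is a copy of one of the linear experts $f_i^\star$.*

With the original $k$ linear experts, Theorem 4.1 gives $\Gamma\le Ck^{-1/(1+s)}\log^2k$ for every linear top-1 router. A quadratic router that compares block energies gives $\Gamma\to1$ with those same experts. The size of the equal-parameter advantage in this model thus depends on the router's nonlinearity.

### 4.4 General spectra

Small or anisotropic blocks can be harder to route. Suppose that all blocks have the same spectrum, and let $1+s\ge v_1\ge\dots\ge v_m\ge1$ be the eigenvalues of $I+\Sigma_i/\sigma^2$ on block $i$. For $D\ge1$, define
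$$\mathcal E(D)=\frac12\sum_j(v_j-D)_+,\qquad \mathcal I(D)=\frac12\sum_j\Big(\log\frac{v_j}{D}\Big)_+ .$$
Here $\mathcal I(D)$ is the rate needed to quantize a noisy block at water level $D$, and $\mathcal E(D)$ is half the mean energy of a codeword. For $G\ge1$, put
$$D_G=\min\{D\ge1:\mathcal E(D)\le\log G\},\qquad B(G)=e^{\mathcal E(D_G)-\mathcal I(D_G)}.$$

**Theorem 4.6.** *Let $p_i=1/k$, $V\le1$ and $M\le k^{O(1)}$. Fix $\varepsilon>0$, let $k\to\infty$, and set $N_\Sigma=LK\big(h+B(M/K)\big)$. The spectrum may depend on $k$.*

1. *If $N_\Sigma\le k^{1-\varepsilon}$, then $\inf_{f\in\mathcal F}\mathcal R(f)\ge\mathbb Ey^2-o(1)\ge\mathcal R_{\rm Dense}-o(1)$.*
2. *Suppose that $N_\Sigma\ge k^{1+\varepsilon}$, and that some $m_0\le\min\{m,h-1\}$ with $m_0=k^{o(1)}$ satisfies*
$$\frac12\sum_{j\le m_0}(v_j-1-\log v_j)\ge(1+\varepsilon)\log k. \tag{2}$$
*Then $\inf_{f\in\mathcal F}\mathcal R(f)=\mathcal R_{\rm Sparse}+o(1)$.*

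Condition (2) lets an expert recognize its own block. The optimal router acts as a vector quantizer. It needs about $e^{\mathcal I}$ codewords per block, and a matching codeword beats about $e^{\mathcal E}$ competitors that see only noise. The ratio $B$ is the number of blocks that one choice can search.

## 5 Examples

The table evaluates our formulas for one layer of narrow experts under Assumption 4.2. It lists the exponent $\gamma$ for which $M=k^{\gamma+o(1)}$ experts are necessary and sufficient to match the oracle.

| Active experts | $s=1/4$ | $s=1/2$ | $s=1$ | $s=4$ |
|---|---|---|---|---|
| $K=1$ | 5 | 3 | 2 | 1.25 |
| $K=\sqrt k$ | 3 | 2 | 1.5 | 1.125 |
| $K=k$ | 1 | 1 | 1 | 1 |

Now take smaller isotropic blocks, with $m\sim\alpha\log k$ and $\alpha(s-\log(1+s))>2$. By Theorem 4.6, the top-1 exponent is the smallest positive root of
$$\gamma+\frac\alpha2\log\Big(1-\frac{2\gamma}{\alpha(1+s)}\Big)=1.$$
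At $s=1$, it is approximately $2.50$, $2.16$ and $2.07$ for $\alpha=8$, $16$ and $32$.

## 6 Conclusions

Linear routers can realize the noise filtering of an oracle-routed MoE, and the signal-to-noise ratio sets the exchange rate between active and total experts. Our results concern what networks can represent on centered Gaussian blocks, and do not address training. They do not cover normalization of the residual stream, or gate weights normalized over all $M$ experts. Both operations reveal a nonlinear function of many features, and whether they change the exponent remains open.

## A Proofs and further analysis

We rescale so that $\sigma=1$. We use Prékopa's theorem in the following form: if $F(a,b)$ is jointly log-concave, then $a\mapsto\int F(a,b)\,db$ is log-concave.

### A.1 Networks as query protocols

A *protocol* asks $T$ queries about $\bar x$. Each step has one of two types, fixed in advance:

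- A *choice* returns the first index that maximizes a list of at most $G_t$ affine functions of $\bar x$, where $G_t$ is fixed.
- A *read* returns the exact value of one affine function of $\bar x$. For a read we set $G_t=4$.

The affine functions may depend measurably on earlier answers. Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t$ answers.

**Lemma A.1.** *Every $f\in\mathcal F(L,M,K,h)$ is a function of the answers of a protocol with at most $4LKh$ reads and $2LK$ choices, where each choice has $G_t=\lceil M/K\rceil$. In particular, $\sum_tG_t^\theta\le16N_{\rm eff}$.*

*Proof.* Inductively, $\xi_{l-1}-\xi_0$ is determined by earlier answers. Given these answers, all scores and neurons of layer $l$ are affine in $\bar x$.

Split the experts into $K$ groups of size at most $\lceil M/K\rceil$. In each group, one choice and one read find the leader and its score. Select the best leader, delete it from its group, and find that group's new leader with one more choice and read. Repeating this $K$ times yields the top $K$ experts and their scores. Unneeded steps are filled with constant queries.

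Another $Kh$ reads determine the selected experts' outputs, and hence $\xi_l-\xi_0$. The network's output takes $h$ final reads. ∎

### A.2 The likelihood of a protocol

Let $\mathbb P_0$ be the law under which $\bar x\sim\mathcal N(0,I)$ is pure noise, and put
$$\mu_t=\mathbb E_0[\bar x\mid\mathcal H_t],\qquad\Delta_t=\mu_t-\mu_{t-1}.$$
Then $\mu_t$ is a $\mathbb P_0$-martingale with $\mu_0=0$.

Under $\mathbb P_0$, the conditional law of $\bar x$ given $\mathcal H_t$ has density proportional to $e^{-|w|^2/2}$ on a convex set $\mathcal C_t$, with respect to Lebesgue measure on an affine subspace. Indeed, a choice restricts to a convex subset. A nonconstant read restricts to a hyperplane section, by Fubini's theorem.

For a fixed signal $x\in\mathbb R^d$, the likelihood ratio of the first $t$ answers against $\mathbb P_0$ is therefore
$$\Lambda_t(x)=\mathbb E_0\big[e^{\langle x,\bar x\rangle-|x|^2/2}\mid\mathcal H_t\big]=\frac{\int_{\mathcal C_t}e^{-|w-x|^2/2}dw}{\int_{\mathcal C_t}e^{-|w|^2/2}dw}.$$
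This function is smooth and positive. It is log-concave by Prékopa's theorem. Also, $\log\Lambda_t(x)+|x|^2/2$ is a cumulant generating function, and so is convex. Since $\Lambda_t(0)=1$ and $\nabla\log\Lambda_t(0)=\mu_t$, we obtain
$$0\preceq-\nabla^2\log\Lambda_t\preceq I,\qquad\Lambda_t(x)\le e^{\langle\mu_t,x\rangle}. \tag{3}$$

**Lemma A.2.** *There is an $\mathcal H_t$-measurable $J_t\ge0$ such that, for all $x$ and all $0<\lambda<1$,*
$$\Lambda_t(x)\le e^{\langle\mu_{t-1},x\rangle+J_t},\qquad\mathbb E_0e^{\lambda J_t}\le\frac{G_t^\lambda}{1-\lambda}.$$

*Proof.* Condition on $\mathcal H_{t-1}$. For a choice, let $q_a$ be the conditional $\mathbb P_0$-probability of answer $a$. On that answer, $\Lambda_t\le\Lambda_{t-1}/q_a$. Take $J_t=-\log q_a$. The claims follow from (3) and $\sum_aq_a^{1-\lambda}\le G_t^\lambda$.

For a read whose answer is already determined, take $J_t=0$. Otherwise, let $q(r)$ be the conditional density of its value $r$. Define
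$$\Phi(x,r)=c_0\,e^{-\langle\mu_{t-1},x\rangle}\int_{\mathcal C_{t-1}\cap\{\text{value}=r\}}e^{-|w-x|^2/2}dw,$$
where $c_0$ is chosen so that $\Phi(0,\cdot)=q$. By Prékopa's theorem, $\Phi$ is jointly log-concave. By (3), $\int\Phi(x,r)\,dr\le1$ for every $x$. Consequently,
$$\Phi(x,r)^\lambda\int q^{1-\lambda}\ \le\ \int\Phi\big(\lambda x,\lambda r+(1-\lambda)r'\big)\,dr'\ \le\ \frac1{1-\lambda}. \tag{4}$$

Let $q_*=\sup q$. Taking $x=0$ in (4) shows that $q_*$ is finite and that $q_*^\lambda\int q^{1-\lambda}\le1/(1-\lambda)$. Taking $\lambda=1/2$ and using $\int q^{1/2}\ge q_*^{-1/2}$ shows that $\Phi\le4q_*$. On answer $r$ we have
$$\Lambda_t(x)=e^{\langle\mu_{t-1},x\rangle}\,\Phi(x,r)/q(r),$$
so $J_t=\log(4q_*/q(r))$ satisfies both claims. ∎

The next lemma is the source of the exponent $\theta$.

**Lemma A.3.** *Let $g\ge0$ be smooth with $0\preceq\nabla^2g\preceq I$. Then $|\nabla g|^2\le2g$. If $x\sim\mathcal N(0,S)$ with $S\preceq s'I$, then*
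$$\mathbb Ee^{-g(x)}\le e^{-g(0)/(1+s')}.$$

*Proof.* The first claim follows from $0\le g(x-\nabla g(x))\le g(x)-|\nabla g(x)|^2/2$.

For the second, we may assume $s'>0$. Let $x_*$ minimize $g(x)+|x|^2/(2s')$, and put $b=x_*/s'=-\nabla g(x_*)$. Convexity gives $g(x)\ge g(x_*)+s'|b|^2-\langle b,x\rangle$. Hence
$$\mathbb Ee^{-g(x)}\le\exp\big(-g(x_*)-s'|b|^2/2\big).$$
The Hessian bound and $|b|^2\le2g(x_*)$ give
$$g(0)\le g(x_*)+s'|b|^2+s'^2|b|^2/2\le(1+s')\big(g(x_*)+s'|b|^2/2\big).\qquad∎$$

By (3) and Lemma A.2, the lemma applies to
$$g_t(x)=J_t+\langle\mu_{t-1},x\rangle-\log\Lambda_t(x).$$
This function has $g_t(0)=J_t$ and $\nabla g_t(0)=-\Delta_t$. Jensen's inequality with $\lambda=1/2$ gives $\mathbb E_0J_t\le\log(4G_t)$. Martingale increments are orthogonal, so
$$|\Delta_t|^2\le2J_t,\qquad\mathbb E_0|\mu_T|^2\le2\sum_t\log(4G_t). \tag{5}$$

### A.3 Capacities add over the queries

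Fix $\ell\ge1$ such that $G_t\le e^\ell$ for all $t$. For each block, define the first time that the protocol has appreciable evidence about it:
$$\tau_i=\min\{t:|\Pi_i\mu_t|^2>1/\ell\},\qquad\min\emptyset=\infty .$$
Let
$$U_t=\{\tau_z=t,\ |\Pi_z\Delta_t|>1\}$$
be the event that the true block is first noticed through a large jump at time $t$. As a set of pairs $(z,\bar x)$, this event depends on the protocol and on $\ell$, but not on the covariances.

**Lemma A.4.** *If $\Sigma_i\preceq s'\Pi_i$ for all $i$, where $0\le s'\le s$, then $\mathbb P(U_t)\le Cp\,\ell\,G_t^{\theta'}$ with $\theta'=s'/(1+s')$.*

*Proof.* Write $\bar\Lambda_{t,i}=\mathbb E_{x\sim\mathcal N(0,\Sigma_i)}\Lambda_t(x)$. This is the likelihood ratio on $\mathcal H_t$ given $z=i$, so
$$\mathbb P(U_t)=\sum_ip_i\,\mathbb E_0\big[\bar\Lambda_{t,i};\ \tau_i=t,\ |\Pi_i\Delta_t|>1\big].$$
On $\{\tau_i=t\}$ we have $|\Pi_i\mu_{t-1}|^2\le1/\ell$. Thus $w=\Sigma_i\mu_{t-1}$ satisfies $|w|\le s'/\sqrt\ell$ and $\langle\mu_{t-1},w\rangle\le s$. By convexity and (5),
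$$g_t(w)\ge J_t-s'\sqrt{2J_t/\ell}.$$
Shifting the Gaussian mean and applying Lemma A.3 to $g_t(\cdot+w)$ yields
$$\bar\Lambda_{t,i}=e^{J_t+\langle\mu_{t-1},w\rangle/2}\,\mathbb E_xe^{-g_t(x+w)}\le\exp\Big(\frac s2+\theta'J_t+\sqrt{2J_t/\ell}\Big).$$

By (5), at most $2J_t$ blocks have $|\Pi_i\Delta_t|>1$. Put $\delta=1/(4(1+s)\ell)$. Then $\sqrt{2J_t/\ell}\le\delta J_t+2(1+s)$ and $J_t\le e^{\delta J_t}/\delta$. Therefore
$$\mathbb P(U_t)\le Cp\,\ell\,\mathbb E_0e^{(\theta'+2\delta)J_t}.$$
Lemma A.2 finishes the proof, since $1-\theta'-2\delta\ge1/(2(1+s))$ and $G_t^{2\delta}\le e$. ∎

Let $\mathbb Q$ be the law under which $(z,x)$ has its true distribution and $\bar x$ is independent pure noise. On $\sigma(z,x)\vee\mathcal H_T$, the density $d\mathbb P/d\mathbb Q$ is $\Lambda:=\Lambda_T(x)$. Define the squared Hellinger distance
$$H^2=\mathbb E_{\mathbb Q}(\sqrt\Lambda-1)^2.$$

**Lemma A.5.** $H^2\le C\,p\,\ell\sum_t\log(4G_t)+C\,\mathbb P\big(\bigcup_tU_t\big)$.

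*Proof.* Doob's inequality, applied to each $\Pi_i\mu_t$, gives
$$\mathbb Q(\tau_z\le T)\le p\,\ell\,\mathbb E_0|\mu_T|^2.$$
If $\tau_i=t$ and $|\Pi_i\Delta_t|\le1$, then $|\Pi_i\mu_t|\le2$, so $\bar\Lambda_{t,i}\le e^{2s}$ by (3). Summing over $i$ and $t$,
$$\mathbb P(\tau_z\le T)\le e^{2s}\,\mathbb Q(\tau_z\le T)+\mathbb P\Big(\bigcup_tU_t\Big).$$
Since $(\sqrt\Lambda-1)^2\le\Lambda+1$, the event $\{\tau_z\le T\}$ contributes at most $\mathbb P(\tau_z\le T)+\mathbb Q(\tau_z\le T)$ to $H^2$.

For its complement, put $Z=\langle\mu_T,x\rangle$. Under $\mathbb Q$ and given $(z,\bar x)$, this variable is $\mathcal N(0,\rho)$ with $\rho=\mu_T^\top\Sigma_z\mu_T$. We have $\rho\le s$ on $\{\tau_z>T\}$, and $\mathbb E_{\mathbb Q}\rho\le sp\,\mathbb E_0|\mu_T|^2$. Because $\Lambda\le e^Z$,
$$(\sqrt\Lambda-1)^2\le2(e^{Z/2}-1)^2+2(e^Z-\Lambda).$$
The conditional means of $(e^{Z/2}-1)^2$ and $e^Z-1$ are both at most $e^{\rho/2}-1$, which is at most $C\rho$ when $\rho\le s$. The complement thus contributes at most
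$$C\,\mathbb E_{\mathbb Q}\rho+2\,\mathbb Q(\tau_z>T)-2\,\mathbb P(\tau_z>T)\ \le\ C\,\mathbb E_{\mathbb Q}\rho+2\,\mathbb P(\tau_z\le T).$$
Now apply (5). ∎

**Lemma A.6.** *For every $\mathcal H_T$-measurable $f$ and every $b>0$,*
$$\mathbb Ey^2-\mathcal R(f)\le12b^2H^2+5Ve^{-b^2/(4V)}.$$

*Proof.* Let $\tilde y=y\mathbf 1_{|y|\le b}$ and $\varphi=\mathbb E[\tilde y\mid\mathcal H_T]$, so that $|\varphi|\le b$. Write $\|\varphi\|$ for its $L^2(\mathbb P)$ norm. Under $\mathbb Q$, the variable $\tilde y$ is centered and independent of $\varphi$. The identity
$$\Lambda-1=2\sqrt\Lambda(\sqrt\Lambda-1)-(\sqrt\Lambda-1)^2$$
and the Cauchy–Schwarz inequality give
$$\|\varphi\|^2=\mathbb E_{\mathbb Q}[\tilde y\varphi(\Lambda-1)]\le2bH\|\varphi\|+b^2H^2 .$$
Hence $\|\varphi\|\le(1+\sqrt2)bH$.

Next, $\mathbb Ey^4\le3V^2$ and $\mathbb P(|y|>b)\le2e^{-b^2/(2V)}$ imply $\mathbb E(y-\tilde y)^2\le\sqrt6\,Ve^{-b^2/(4V)}$. Finally,
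$$\mathbb Ey^2-\mathcal R(f)\le\big\|\mathbb E[y\mid\mathcal H_T]\big\|^2\le2\|\varphi\|^2+2\,\mathbb E(y-\tilde y)^2.\qquad∎$$

### A.4 Proof of Theorem 4.1

By Lemma A.1, it suffices to prove the following.

**Proposition A.7.** *Every function $f$ of the answers of a protocol satisfies*
$$\mathbb Ey^2-\mathcal R(f)\le CVp\log^2(e/p)\sum_tG_t^\theta.$$

*Proof.* The claim is trivial if $V=0$ or $p\sum_tG_t^\theta\ge1$, because $\mathbb Ey^2\le V$. Otherwise $G_t\le p^{-1/\theta}$, and we can take $\ell=\theta^{-1}\log(e/p)$. Since $\log(4G)\le CG^\theta$, Lemmas A.4 and A.5 give
$$H^2\le Cp\,\ell\sum_tG_t^\theta.$$
Apply Lemma A.6 with $b^2=4V\log(e/p)$. ∎

### A.5 A filter-then-verify network

**Lemma A.8.** *Let $2\le h_0\le h$. Suppose that each block $i$ has the following.*

- *A test $\chi_i\in\{0,1\}$, computed from $h_0-1$ linear forms of $\bar x$.*
- *A list of $n$ affine scores. Given any value $z\ne i$, each score is nonnegative with probability at most $\alpha$. Given $z=i$, at least one is nonnegative with probability at least $1-\eta$.*

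*Put*
$$k_1=\max\Big\{K\Big\lfloor\frac h{h_0}\Big\rfloor,\ \Big\lfloor\frac{\min\{M,\eta K/\alpha\}}n\Big\rfloor\Big\}.$$
*Then there are $f\in\mathcal F(L,M,K,h)$, a set $\mathcal S$ of $\min\{k,Lk_1\}$ blocks, and an event $A$ such that:*

1. *$\mathbb P(A\mid z=i)\ge1-2\eta$ for all $i\in\mathcal S$;*
2. *$f=f_z^\star\mathbf 1_A$ whenever $\chi_i=\mathbf 1_{z=i}$ for all $i$;*
3. *$|f|\le\max_i|f_i^\star|$ everywhere.*

*Proof.* An expert *serves* block $i$ by adding $(\chi_i,\chi_if_i^\star)$ to two spare coordinates. This uses $h_0$ neurons and leaves $\bar x$ intact. The output is the second coordinate divided by the first, or zero if the first vanishes. Let $A$ be the event that some selected expert serves block $z$. Gate weights are positive, so claims 2 and 3 hold.

It remains to serve up to $k_1$ new blocks in each layer. If the first term attains the maximum, use $K$ experts that serve $\lfloor h/h_0\rfloor$ blocks each. All of them are selected.

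Otherwise give each block $n$ identical experts, one for each of its scores. Consider the layer that serves the true block. The expected number of nonnegative scores from other blocks is at most $k_1n\alpha\le\eta K$. With probability at least $1-2\eta$, there are fewer than $K$ such scores and the true block has a nonnegative score. One of its experts is then selected. ∎

Since $k_1\ge1$, it is at least half of each of its two defining terms with the floors removed.

### A.6 Proof of Theorem 4.3 and Corollary 4.5

The upper bound in Theorem 4.3 and part 1 of Corollary 4.5 follow from Theorem 4.1. For the lower bound we apply Lemma A.8, with $k$ sufficiently large.

Put $G=M/K$. We may assume $G\le k^{2/\theta}$, because reducing $M$ to $\lfloor Kk^{2/\theta}\rfloor$ leaves $N_{\rm eff}\ge k^2/2$.

**Tests.** Let $\chi_i$ indicate that the mean square of $h_0-1$ coordinates of block $i$ exceeds $1+s/2$. By the chi-square Chernoff bounds, each test errs with probability at most $e^{-c(h_0-1)}$. For a suitable $h_0=O(\log k)$, the probability that any test errs is at most $k^{-4}$.

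**Scores.** Set
$$\eta=\frac1{\log k},\qquad u=\sqrt{2\log(G/\eta)},\qquad n=\lceil G^{1-\theta}\log^2k\rceil .$$
Note that $u^2=O(\log k)$. Let $W_i$ be the subspace of block $i$ orthogonal to $\beta^\star$, of dimension $m'=m-1$. Draw $n$ independent uniform unit vectors $w\in W_i$, and use the scores $\langle w,\bar x\rangle-u$. We can take $\alpha=e^{-u^2/2}=\eta/G$, which gives $\eta K/\alpha=M$.

Given $z=i$, let $r$ be the norm of the projection of $\bar x$ onto $W_i$. Outside an event of probability at most $e^{-m'\eta^2/4}\le k^{-1/5}$, we have $r^2\ge(1+s)m'(1-\eta)$. Condition on such an $\bar x$.

Write $w=\zeta/|\zeta|$ with $\zeta$ standard Gaussian in $W_i$, taking the first axis along the projection of $\bar x$. The score is nonnegative if $\sum_{j\ge2}\zeta_j^2\le m'$ and $\zeta_1\ge u'$, where $u'>0$ is given by
$$u'^2=\frac{m'u^2}{r^2-u^2}\le\frac{u^2}{1+s}+C.$$
These two events are independent, and the first has probability at least $1/2$. Their intersection has probability at least
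$$c\,\frac{e^{-u'^2/2}}{1+u'}\ge c\,G^{-(1-\theta)}\log^{-3/2}k .$$
Thus all $n$ scores are negative with probability at most $k^{-1/5}+e^{-c\sqrt{\log k}}\le\eta$. Fix vectors for which this bound holds.

**Risk.** Lemma A.8 gives $Lk_1\ge cN_{\rm eff}/\log^2k$. Given $z$, each $f_i^\star$ is a centered Gaussian with variance at most $\theta V$, with equality for $i=z$. Test errors therefore contribute at most
$$4\Big(\sum_i\mathbb E(f_i^\star)^4\Big)^{1/2}k^{-2}\le CVk^{-3/2}$$
to $\mathbb E(f-f_z^\star)^2$. For $i\in\mathcal S$, Cauchy–Schwarz gives
$$\mathbb E\big[(f_z^\star)^2\mathbf 1_{A^c}\mid z=i\big]\le\theta V\sqrt{6\eta}.$$
By (1),
$$\Gamma(f)\ge\frac{|\mathcal S|}k\big(1-\sqrt{6\eta}\big)-Ck^{-3/2}.$$
Since $|\mathcal S|=\min\{k,Lk_1\}\ge1$, this proves Theorem 4.3.

**Linear experts.** For part 2 of Corollary 4.5, the stated $M$ satisfies $kn\le M$. Use the scores above for all blocks, omit the tests, and attach $f_i^\star$ to every score of block $i$. The winning score belongs to block $z$ with probability at least $1-2\eta$. Given $z$, the scores are independent of $(f_i^\star)_{i\le k}$, because $W_i\perp\beta^\star$. Hence $\mathbb E(f-f_z^\star)^2\le4\eta\theta V$, and $\Gamma(f)\ge1-4\eta$. ∎

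### A.7 Proof of Theorem 4.6

Put $G=M/K$ and $D=D_G\le1+s$, and abbreviate $\mathcal E=\mathcal E(D)$ and $\mathcal I=\mathcal I(D)$. We have $\mathcal E\le\log G=O(\log k)$, and $\mathcal E=\log G$ if $D>1$. With $\psi=\mathcal E/D-\mathcal I$, it follows that
$$B(G)=e^\psi\,G^{1-1/D}. \tag{6}$$

**Part 1.** Use the protocol of Lemma A.1 with $\ell=\log(4M)=O(\log k)$. The first term of Lemma A.5 is $O(\ell^2LKh/k)=o(1)$. By Lemma A.4, the events $U_t$ at reads have total probability $O(\ell LKh/k)=o(1)$. It remains to bound the union $U$ of the events $U_t$ at choices.

Let $\mathbb P'$ be the model with the same eigenvectors and with each $v_j$ replaced by $\min\{v_j,D\}$. Its signal covariances are at most $(D-1)\Pi_i$. Lemma A.4 gives
$$\mathbb P'(U)\le C\ell LK\,G^{1-1/D}/k.$$
Under $\mathbb P$, the log-likelihood ratio $\log(d\mathbb P/d\mathbb P')$ of $(z,\bar x)$ is distributed as
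$$\frac12\sum_{j:\,v_j>D}\Big[\Big(\frac{v_j}D-1\Big)\zeta_j^2-\log\frac{v_j}D\Big],$$
with independent standard Gaussians $\zeta_j$. Its mean is $\psi$, and its variance is at most $s\mathcal E=O(\log k)$. By Chebyshev's inequality, it exceeds $\psi+\frac\varepsilon2\log k$ with probability $o(1)$. Using (6),
$$\mathbb P(U)\le o(1)+e^\psi k^{\varepsilon/2}\,\mathbb P'(U)\le o(1)+C\ell k^{-\varepsilon/2}=o(1).$$
Thus $H\to0$ uniformly over the class. Apply Lemma A.6 with $b\to\infty$ sufficiently slowly.

**Part 2.** We again supply tests and scores for Lemma A.8.

*Tests.* Take $h_0=m_0+1$. On the top $m_0$ eigendirections of block $i$, compute the log-likelihood ratio of $z=i$ against pure noise. Let $\chi_i$ indicate that it exceeds $(1+\varepsilon/2)\log k$.

By Markov's inequality and a union bound, some wrong block passes with probability at most $k^{-\varepsilon/2}$. For the true block, the statistic has mean $\kappa$ equal to the left side of (2), and variance $\frac12\sum_{j\le m_0}(v_j-1)^2\le C\kappa$. By Chebyshev's inequality, it passes with probability $1-o(1)$.

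*Scores.* Put $a=\frac\varepsilon8\log k$. For a vector $w$ in block $i$, use the score
$$S_w(\bar x)=\langle w,\bar x\rangle-|w|^2/2-\mathcal E+a.$$
If $z\ne i$, then $\mathbb Ee^{S_w}=e^{-\mathcal E+a}$, so we can take $\alpha=e^{-\mathcal E+a}$.

If $z=i$, write $\Pi_i\bar x=w+w'$. Here $w$ and $w'$ are independent centered Gaussians, with variances $(v_j-D)_+$ and $\min\{v_j,D\}$ in the eigenbasis. Then $S_w=|w|^2/2+\langle w,w'\rangle-\mathcal E+a$ has mean $a$ and variance at most $C\mathcal E$.

The log-density of the joint law of $(w,\Pi_i\bar x)$ against the product of its marginals is, in the same basis,
$$\iota=\frac12\sum_{j:\,v_j>D}\Big[\log\frac{v_j}D+\frac{\bar x_j^2}{v_j}-\frac{(\bar x_j-w_j)^2}D\Big].$$
It has mean $\mathcal I$ and variance $\sum_j(1-D/v_j)_+\le2\mathcal E$. By Chebyshev's inequality, the event $\{S_w\ge0,\ \iota\le\mathcal I+a\}$ has probability $1-o(1)$. Let $\pi$ be its conditional probability given $\Pi_i\bar x$.

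By a change of measure, an independent copy of $w$ has a nonnegative score with conditional probability at least $e^{-\mathcal I-a}\pi$. Draw $n=\lceil e^{\mathcal I+2a}\rceil$ independent copies. All their scores are negative with probability at most
$$\mathbb E\exp(-e^a\pi)\le\mathbb P(\pi<1/2)+\exp(-e^a/2)=o(1).$$
Fix vectors that achieve this bound. Let $\eta=o(1)$ be the larger of this bound and $e^{-a}$.

*Risk.* Since $M\ge Ke^{\mathcal E}$, we have $\min\{M,\eta K/\alpha\}\ge Ke^{\mathcal E-2a}$. For large $k$, Lemma A.8 therefore gives
$$Lk_1\ge LK\max\Big\{\frac h{2h_0},\ \frac{B(G)}{4k^{\varepsilon/2}}\Big\}\ge\frac{N_\Sigma}{8k^{\varepsilon/2}}\ge k.$$
Every block is served, so $\mathbb P(f\ne f_z^\star)\to0$.

Let $f_b$ be the output clipped to $[-b,b]$. This is still a network in the class, and
$$\mathbb E(f_b-f_z^\star)^2\le8b^2\,\mathbb P(f\ne f_z^\star)+2\,\mathbb E\big[(f_z^\star)^2;\ |f_z^\star|>b\big].$$
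Given $z$, the variable $f_z^\star$ is a centered Gaussian with variance at most $V\le1$. Both terms therefore vanish when $b\to\infty$ sufficiently slowly. Equation (1) completes the proof. ∎
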